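# Counting factorizations in input-constrained MPC: a sharp lower bound for black-box solvers with few substitutions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The execution time certificate of Wu and Braatz for input-constrained model predictive control (MPC) is dominated by $\Theta(\sqrt n\log(n/\epsilon))$ Cholesky factorizations, each of the Hessian plus a diagonal matrix. This note determines how far that count can be reduced by reusing the factors. Consider any method for box-constrained quadratic programs that sees the Hessian only through $F$ such factorizations and $T$ substitutions or products, and let $\Lambda=(F+1)\ln n$. We prove that if $n$ is large and $T\le n/\Lambda^{c}$, for an absolute constant $c$, then no deterministic method can certify a relative objective error of $n^{-F}/\Lambda^{c}$, even in exact arithmetic. The bound extends to randomized methods when the solves may have relative error $e^{-\Lambda^2}$. A deterministic long-step algorithm shows that the exponent $F$ is exact. In this model, for every fixed non-integer $a>0$, error $n^{-a}$ therefore requires exactly $\lceil a\rceil$ factorizations. The tolerance of Wu and Braatz, with $\epsilon$ fixed and $n\to\infty$, corresponds to $a=1/2$ and is reached with one factorization.

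## I. Introduction

A real-time controller needs a bound on its computation that holds before the data arrive. Wu and Braatz [1] obtained such a bound for input-constrained MPC. Their full-Newton interior-point method (IPM) solves the underlying box-constrained quadratic program (Box-QP) in about $1.71\sqrt n\ln(2n/\epsilon)$ iterations, whatever the Hessian $H$ and the linear term are. They call the method *direct*, by analogy with Cholesky's method for linear equations.

The analogy raises a question. Each iteration of [1] factors a matrix $H+D$, with $D$ diagonal, in about $n^3/3$ floating-point operations (flops). It then uses the factors for one substitution, which takes about $2n^2$ flops. Any $o(n)$ further substitutions would leave the leading cost unchanged. If a solver uses these cheap substitutions in the best possible way, how many factorizations does it still need?

We show that, with $n/\mathrm{polylog}(n)$ substitutions available, each of a fixed number of factorizations improves the certifiable error by a factor of $n$, up to logarithms, and by no more.

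### A. Related work

Later Box-QP certificates replace factorizations by rank-one updates of an explicit inverse, at a cost of $O(n^3\log(n/\epsilon))$ flops [2], or use predictor–corrector steps [3]. Operator-splitting solvers cache a factorization and renew it when a penalty parameter changes [4]. For linear programs of bit size $L$, Anstreicher [5] combined partial updating with preconditioned conjugate gradients to obtain $O(n^3L/\ln n)$ operations.

The closest algorithm to ours is that of Jiang, Kyng and Zöcklein [6]. It solves linear programs in matrix multiplication time, using one explicit inverse and randomized coordinate updates for each constant-factor reduction of the gap. Section IV shares with [6] the square-root parametrization of the central path and the idea of updating large coordinates more often. Our step is deterministic, and it gains a factor $n^{1-o(1)}$ from $o(n)$ substitutions without forming the inverse.

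The earlier lower bounds known to us are of two kinds. Some count the iterations of methods that stay near the central path [7], [8]. Others allow arbitrary methods but give them only matrix–vector products [9]–[11]. Their hard instances are linear algebra problems, such as linear systems, which one factorization solves. Neither kind bounds the number of factorizations of a general method.

Our proof borrows the hidden Gaussian matrix argument from [10] and round-by-round pointer chasing from communication complexity [12]. It also uses preconditioning by the rows of largest weight, as in [13], and symmetric backward error, as in [14].

### B. Contribution

The access model and the relative error are defined in Section II. Let $\Lambda=(F+1)\ln n$.

1. *A lower bound* (Theorem 1). For large $n$ and $1\le T\le n/\Lambda^{83}$, no deterministic method with $F$ factorizations and $T$ substitutions certifies error $\Lambda^{-13}(\Lambda^{83}T)^{-F}$. The method may choose all diagonals and right-hand sides adaptively and need not follow any path. Randomized methods obey the same bound if the solves may have relative error $e^{-\Lambda^2}$.
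2. *A matching exponent* (Theorem 2). For any integer $1\le r\le2n$, error $\frac32r^{-F}$ is certified by $F$ factorizations and $O(F\sqrt{nr}\log n)$ substitutions, independently of the data.
3. *An exact count* (Corollary 1). For fixed non-integer $a>0$ and large $n$, deterministic methods with $n/\mathrm{polylog}(n)$ substitutions need exactly $\lceil a\rceil$ factorizations to certify error $n^{-a}$.

The results are asymptotic, and the logarithmic exponents have not been optimized.

### C. Notation

The vector of ones is $e$ and the $i$th unit vector is $e_i$. Products, quotients, roots and inequalities of vectors are entrywise. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. A Gaussian matrix has independent standard normal entries. Except in Corollary 1 and Section V, constants in $O(\cdot)$ are absolute.

## II. Input-constrained MPC

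After the input limits are scaled as in [1], each sampling instant requires solving
$$
f^*=\min_{-e\le z\le e}f(z),\qquad f(z)=\tfrac12z^\top Hz+h^\top z, \tag{1}
$$
where $z\in\mathbb R^n$, $H\succ0$ and $h\ne0$. A data-independent certificate must cover every such pair $(H,h)$. We measure a feasible point by
$$
\mathrm{err}(z)=\frac{f(z)-f^*}{n\|h\|_\infty},
$$
so that $\mathrm{err}(0)\le1$. The algorithm of [1] reduces the duality gap of $2f/(\sqrt{n+1}\,\|h\|_\infty)$ to $\epsilon$. It therefore certifies
$$
\mathrm{err}(z)\le\epsilon\sqrt{n+1}/(2n). \tag{2}
$$

For a diagonal matrix $0\preceq\Theta\preceq I$, put $H_\Theta=\Theta H+I-\Theta$. If $\Theta=(I+D)^{-1}$, then $H_\Theta y=\Theta b$ is the system $(H+D)y=b$. A zero diagonal entry of $\Theta$ fixes the corresponding entry of $y$, so principal submatrices are included.

**Definition 1.** An *$(F,T)$-method* receives $n$ and $h$. It may perform, adaptively and in any order:

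- at most $F$ *factorizations*, each of which names a matrix $\Theta$;
- at most $T$ *substitutions*, each of which names a vector $b$ and either $\Theta=0$ or a $\Theta$ factored earlier, and returns $(y,Hy)$ with $y=H_\Theta^{-1}b$.

It outputs a point of the box. All other computation is free and is only required to be Borel measurable.

The choice $\Theta=0$ gives products with $H$. The model covers the IPM of [1], higher-order correctors, conjugate gradients preconditioned by old factors, splitting methods with cached factors, and active-set methods. A rank-one change of $D$ costs one substitution by the Sherman–Morrison formula. Some limit on $T$ is necessary, because $n$ products reveal $H$. In particular, methods that form an explicit inverse lie outside the range of the lower bound.

**Remark 1.** If $I/U\preceq H\preceq UI$ with $U\ge1$, then
$$
\|H_\Theta\|\le2U,\qquad\|H_\Theta^{-1}\|\le2U^2. \tag{3}
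$$
The first bound is immediate. For $\Theta=(I+D)^{-1}$, the second follows from $H_\Theta^{-1}=I+(H+D)^{-1}(I-H)$. It extends to singular $\Theta$ by continuity.

## III. A lower bound on factorizations

Throughout this section, $F\ge0$, $1\le T\le n/\Lambda^{83}$, and $n$ exceeds an absolute constant. Set
$$
M=\lceil\Lambda^4\rceil,\quad\kappa=\Lambda^6,\quad N=\lceil\Lambda^{34}T\rceil,\quad\Xi=\kappa^8N,\quad\Delta=\kappa^{-2}\Xi^{-F}.
$$
Then $M\le\kappa$ and $\Xi\le\Lambda^{83}T\le n$.

The hard instance has levels $0,\dots,F$. On each level, one Gaussian block is active, and its kernel selects the active block of the next level. We show that a factorization is worth about $4N$ rows on each level. That is enough to read an active block, but only if the method already knows which block it is.

### A. The hard instance

Draw independent Gaussian *blocks* of size $N\times(N+1)$. Level $0$ has one block $A_{0,1}$, and each level $j=1,\dots,F$ has $M$ blocks $A_{j,i}$.

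For a block $A$, let $x^A$ be its kernel vector with first entry $1$, and let $\rho(A)$ be the second entry. This number has the standard Cauchy distribution. The thresholds $\zeta_k=-\cot(\pi k/M)$, $1\le k<M$, satisfy $|\zeta_k|\le M$. They split the line into $M$ *cells* of equal Cauchy probability, numbered from the left.

Define the *active* indices by $i_0=1$ and
$$
\rho_j=\rho(A_{j,i_j}),\qquad i_{j+1}=\text{the number of the cell containing }\rho_j.
$$

The variable $z$ consists of the following parts:

- $x_0,\dots,x_F\in\mathbb R^{N+1}$ and $\sigma_0,\dots,\sigma_{F-1}\in\mathbb R^{M-1}$;
- $u^+_{j,i},u^-_{j,i}\in\mathbb R^N$ for each block with $j\ge1$;
- a vector $t$ holding the remaining $n'\ge n/2$ coordinates.

With the conventions $\sigma_{j,0}=t_1$ and $\sigma_{j,M}=-t_1$, define
$$
\hat t_j=\kappa^2\sqrt N\,(x_j)_1,\qquad\hat\rho_j=\kappa^2\sqrt N\,(x_j)_2,\qquad\chi_{j,i}=\tfrac12(\sigma_{j-1,i-1}-\sigma_{j-1,i}).
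$$
Let $R(z)$ stack all the linear forms
$$
t_k-t_1,\qquad\hat t_j-t_1,\qquad A_{0,1}x_0,\qquad u^\pm_{j,i}-\chi_{j,i}e\mp A_{j,i}x_j .
$$
With $W_j=\kappa^{-6}\Xi^{-j}$ and $K=3\Xi^2/\Delta$, the objective is
$$
f_0(z)=-e^\top t+n'\Big(\sum_{j=0}^{F-1}W_jq_j(z)+K\|R(z)\|^2+\frac\Delta n\|z\|^2\Big), \tag{4}
$$
where $q_j(z)=\|\sigma_j-2\kappa(\hat\rho_je-t_1\zeta)\|^2$.

This is a problem of the form (1). Its linear term is fixed, with $\|h\|_\infty=1$, and its Hessian satisfies $H_0\succeq\Delta I$. Put $x_j^*=x^{A_{j,i_j}}/(\kappa^2\sqrt N)$.

**Lemma 1.** With probability $1-O(1/\ln n)$, the following event $\mathcal G$ occurs.

1. For each $j$, write the active block as $[a,A']$, where $a$ is its first column. Then $\|x_j^*\|\le1/\kappa$, $\|e_1^\top A'^{-1}\|\le\kappa$, $|\rho_j|\le\kappa$, and $|\rho_j-\zeta_k|\ge1/\kappa$ for all $k$.
2. Every block satisfies $\|A_{j,i}x_j^*\|_\infty\le1$ and $\|A_{j,i}\|\le3\sqrt N$.
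3. Choose any $4N$ distinct rows of a level $j\ge1$, multiply them by arbitrary signs, and call the results $a_r^\top$. For every $x$ and all numbers $\chi_r$ that are constant within each block,
$$
\sum_r(\chi_r+a_r^\top x)^2\ge M^{-6}N\|x\|^2.
$$

*Proof.* The index $i_j$ depends only on earlier levels, so the active block of level $j$ is Gaussian.

The norm of a row or column of $A'^{-1}$ is the reciprocal of the distance from a Gaussian vector to an independent hyperplane. It is thus distributed as $1/|g|$ with $g$ standard normal. By rotation invariance, $\|A'^{-1}a\|$ is distributed as $\|a\|/|g|$. Since $x^A=(1,-A'^{-1}a)$ and the Cauchy density is bounded, item 1 fails on a given level with probability $O(M/\kappa)=O(\Lambda^{-2})$.

The active block annihilates $x_j^*$. Conditionally on $i_j$ and that block, the entries of the other vectors $A_{j,i}x_j^*$ are normal, with variance at most $\kappa^{-2}$ when item 1 holds. Also, a block has norm above $\sqrt N+\sqrt{N+1}+s$ with probability at most $e^{-s^2/2}$ [15]. A union bound gives item 2.

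For item 3, fix the rows and signs, and project out the at most $M\le N$ block indicator vectors. In suitable coordinates this leaves a Gaussian matrix $B$ with at least $3N$ rows, and $\|B\|\le3\sqrt{MN}$ under item 2. For a fixed unit vector $x$, the chi-squared Chernoff bound gives
$$
\Pr(\|Bx\|\le2M^{-3}\sqrt N)\le(2M^{-3})^{3N}.
$$
The unit sphere has a net of mesh $M^{-7/2}/3$ with at most $(9M^{7/2})^{N+1}$ points. If item 3 fails while item 2 holds, some net point satisfies the displayed event. There are at most $(2M)^{4N}$ choices of rows and signs. The product of these three bounds is below $e^{-N}$. Summing over the levels completes the proof. ∎

Since $\Delta\ge n^{-F-1}$, we can fix a number $U=e^{O(\Lambda)}$ such that $U\ge n/\Delta$, $H_0\succeq2I/U$, and $H_0\preceq UI/2$ on $\mathcal G$.

### B. Accurate points reveal the last level

**Lemma 2.** Suppose that $\mathcal G$ occurs, that $E$ is symmetric, and that $\|E\|\le1/U$. If a point $z$ of the box has $\mathrm{err}(z)\le\Delta/4$ for the data $(H_0+E,h)$, then $|\hat\rho_F-\rho_F|\le6/\kappa$.

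*Proof.* Define a comparison point $z^*$ by
$$
t=e,\qquad x_j=x_j^*,\qquad\sigma^*_{j,k}=\operatorname{sign}(\rho_j-\zeta_k),
$$
with $u$ chosen so that $R(z^*)=0$. At this point, $\chi_{j,i}$ equals $1$ for $i=i_j$ and $0$ otherwise. Hence $z^*$ lies in the box, by Lemma 1.

On the box, $E$ changes the objective by at most $\Delta/2$. Therefore
$$
f_0(z)-f_0(z^*)\le n\Delta/4+\Delta\le n'\Delta. \tag{5}
$$

Introduce
$$
\eta=1-t_1,\quad\omega=\|R(z)\|_\infty,\quad d_j=\|\sigma_j-\sigma_j^*\|_1,\quad\varepsilon_j=|\hat\rho_j-\rho_j|.
$$
For the active block $A=[a,A']$ of level $j$, we have $(x_j)_2-\rho_j(x_j)_1=e_1^\top A'^{-1}Ax_j$. Since $|\hat t_j-1|\le\eta+\omega$, it follows that
$$
\varepsilon_j\le\kappa^3N\|Ax_j\|_\infty+\kappa(\eta+\omega).
$$
On level $0$, $\|Ax_0\|_\infty\le\omega$. On level $j\ge1$, the bounds $u^\pm\le e$ give
$$
\|Ax_j\|_\infty\le1-\chi_{j,i_j}+\omega\le d_{j-1}+\eta+\omega.
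$$
Thus
$$
\varepsilon_0\le\kappa\eta+2\kappa^3N\omega,\qquad\varepsilon_j\le2\kappa^3N(d_{j-1}+\eta+\omega)\quad(j\ge1). \tag{6}
$$

Next let $g=\sigma_j^*-2\kappa(\rho_je-\zeta)$. Each $g_k$ has the sign of $-\sigma^*_{j,k}$, and $1\le|g_k|\le4\kappa^2$. Hence $g^\top(\sigma_j-\sigma_j^*)\ge d_j$ and $\|g\|_1\le4\kappa^3$. By convexity,
$$
q_j(z)-q_j(z^*)\ge2d_j-16\kappa^4(\varepsilon_j+\kappa\eta).
$$
By (6), the right side is at least $2d_0-32\kappa^5\eta-\Xi\omega$ for $j=0$. It is at least $2d_j-\Xi(d_{j-1}+\eta+\omega)$ for $j\ge1$. Because $W_j\Xi=W_{j-1}$, summation gives
$$
\sum_jW_j\big(q_j(z)-q_j(z^*)\big)\ge\sum_jW_jd_j-\eta/2-\Xi\omega.
$$

After division by $n'$, the linear term of (4) contributes at least $\eta-\omega$ to (5), and the last term contributes at least $-\Delta$. So
$$
\Delta\ge\eta/2+\sum_jW_jd_j+K\omega^2-2\Xi\omega-\Delta.
$$
The choice of $K$ gives $K\omega^2-3\Xi\omega\ge-\Delta$, and therefore
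$$
\eta/2+\Xi\omega+\sum_jW_jd_j\le3\Delta.
$$
For $F\ge1$, (6) now yields $\varepsilon_F\le6\kappa^3N\Delta/W_{F-1}=6/\kappa$. For $F=0$, it yields $\varepsilon_0\le6\kappa\Delta=6/\kappa$. ∎

### C. Simulating the substitutions

We answer the method's requests through a *simulator*. The simulator knows the constants in (4), but it learns about the blocks by *queries*. A query multiplies one block by a vector, on the left or on the right. Reading a row is one query.

A *sweep* is one query of each kind to every block, and it suffices for a product with $H_0$. Put $\xi=e^{-\Lambda^2}$.

**Lemma 3.** Each $\Theta$ determines a selection of $4N$ rows on every level $j\ge1$, with the following property. Suppose that these rows and $A_{0,1}$ are known, and let $H=H_0+E$ for a known symmetric $E$ with $\|E\|\le1/U$. For any $b$, the simulator can compute a pair $(\hat y,H\hat y)$ in $O(\Lambda^{30})$ sweeps such that, on $\mathcal G$,
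$$
\|\hat y-H_\Theta^{-1}b\|\le\xi\|H_\Theta^{-1}b\|.
$$
For $\Theta=0$, one sweep gives the exact answer and no prior knowledge is needed.

*Proof.* Raise each diagonal entry of $\Theta$ to at least $\xi^2$. By (3), this changes the solution by a relative amount at most $2U^3\xi^2\le\xi/4$. The resulting system has matrix $H+D$ with $0\preceq D\preceq\xi^{-2}I$.

Index the entries of $u$ by $r$, and let $\bar z$ denote the other variables. Each $r$ corresponds to a signed row $a_r^\top$ of a block $A_{j,i}$. Put $\chi_r=\chi_{j,i}$ and $\ell_r=\chi_r+a_r^\top x_j$. Then
$$
z^\top(H_0+D)z=\Sigma_0(\bar z)+\sum_r\big(K'(u_r-\ell_r)^2+D'_ru_r^2\big),
$$
where $\Sigma_0$ is a known positive definite form and $K',D_r'>0$ are known numbers. Completing the squares gives
$$
z^\top(H_0+D)z=\Sigma(\bar z)+\sum_r(K'+D_r')\Big(u_r-\frac{K'\ell_r}{K'+D'_r}\Big)^2, \tag{7}
$$
where
$$
\Sigma(\bar z)=\Sigma_0(\bar z)+\sum_r\lambda_r\ell_r^2,\qquad\lambda_r=\frac{K'D_r'}{K'+D_r'}.
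$$
The weights $\lambda_r$ are determined by $\Theta$.

Give each row the larger of the weights of its two signed copies, and select the $4N$ heaviest rows on each level. Let $\tilde\Sigma$ be obtained from $\Sigma$ by replacing $\ell_r$ with $\chi_r$ for all unselected rows. The simulator knows $\tilde\Sigma$ completely.

Let $\lambda$ be the smallest selected weight on level $j$. On $\mathcal G$, the selected rows of that level contribute at least $\lambda M^{-6}N\|x_j\|^2$ to both $\Sigma$ and $\tilde\Sigma$. The unselected rows satisfy
$$
\sum\lambda_r(a_r^\top x_j)^2\le18\lambda MN\|x_j\|^2.
$$
Using $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$, we conclude that each of $\Sigma$ and $\tilde\Sigma$ is at most $2+36M^7$ times the other.

Replace $\Sigma$ by $\tilde\Sigma$ in (7), and call the resulting matrix $P$. A system with matrix $P$ is solved in one sweep: eliminate $u$, solve with $\tilde\Sigma$, and recover $u$. Since $H_0/2\preceq H\preceq2H_0$, each of $P$ and $H+D$ is at most $O(M^7)$ times the other.

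Conjugate gradients preconditioned by $P$ therefore halves the energy norm of the error in $O(M^7)$ iterations, each using $O(1)$ sweeps. The condition number of $H+D$ is $e^{O(\Lambda^2)}$. So $O(M^7\Lambda^2)=O(\Lambda^{30})$ sweeps give relative Euclidean error $\xi/2$. ∎

An exact-arithmetic method might exploit even these small errors. The next lemma removes them by perturbing the Hessian.

**Lemma 4.** With the knowledge required in Lemma 3, the simulator can answer $T$ adaptive substitutions, using at most $\Lambda^{31}$ sweeps for each, so that the following holds on $\mathcal G$. There is one symmetric $E$ with $\|E\|\le1/U$ such that all the answers are exact for $H_0+E$.

*Proof.* The simulator maintains $E$, initially zero, so that all earlier answers are exact for $H=H_0+E$. Let $\mathcal S$ be the span of the vectors $y$ in those answers. The action of $H$ on $\mathcal S$ is known.

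Given $(\Theta,b)$, write $b=H_\Theta s_0+b'$ with $s_0\in\mathcal S$ and $b'\perp H_\Theta\mathcal S$. The first part has the known answer $(s_0,Hs_0)$. By linearity, it remains to treat $b'$ with $\|b'\|=1$. By (3), the vector $y^*=H_\Theta^{-1}b'$ has norm at most $2U^2$ and distance at least $1/(2U)$ from $\mathcal S$.

Compute $(\hat y,H\hat y)$ by Lemma 3. Let $(y,g)$ be its orthogonal projection onto the known affine set
$$
\{(y,g):\ \Theta g+(I-\Theta)y=b',\quad s^\top g=(Hs)^\top y\ \text{ for all }s\in\mathcal S\}.
$$
This set contains $(y^*,Hy^*)$, so $(y,g)$ lies within $4U^3\xi$ of that point.

One more sweep gives $d=g-Hy$. It satisfies $d\perp\mathcal S$ and $\|d\|\le8U^4\xi$. The component $y^\circ$ of $y$ orthogonal to $\mathcal S$ has norm at least $1/(4U)$. Put $a=y^\circ/\|y^\circ\|^2$ and update
$$
E\leftarrow E+da^\top+ad^\top-(d^\top y^\circ)aa^\top.
$$
The update vanishes on $\mathcal S$ and maps $y$ to $d$. Thus the earlier answers remain exact, and $(y,g)$ becomes the exact answer for $b'$.

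Each update has norm at most $96U^5\xi$, and $96TU^5\xi\le1/U$. Outside $\mathcal G$, an update may be undefined or may make $\|E\|$ exceed $1/U$. In that case the simulator ends the run and takes the output to be $0$. ∎

### D. Worst-case analysis

Let $q=\lfloor N/\Lambda^2\rfloor$. A block is *disclosed* when it is given to the simulator in full. We disclose any block that receives more than $q$ queries, and we will disclose some others deliberately. The *history* consists of everything revealed so far, including the extra entries revealed in the next proof.

**Lemma 5.** Each block carries a nonnegative supermartingale $\Phi$ with initial value $O(\Lambda^{-2})$. It changes only when that block is queried. Call the block *hidden* if it is undisclosed and $\Phi\le1/4$. Given the history, the ratio $\rho(A)$ of a hidden block has density at most twice the Cauchy density.

*Proof.* We maintain the following description after $k\le q$ queries to $A$, with $d=N-k$. In known orthonormal bases, all entries of $A$ are known except a $d\times(d+1)$ submatrix $\hat A$. Given the history, $\hat A$ is Gaussian and independent of the other blocks. Moreover, $\ker A=Y\ker\hat A$ for a known matrix $Y$.

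Let $C$ consist of the first two rows of $Y$, and put $\Gamma=CC^\top$. Initially $Y=I$ and $\Gamma=I$. A new query reduces to one product with $\hat A$.

*Right query.* Rotate the columns so that the query asks for the first column of $\hat A$. Rotate the rows so that this column becomes $\gamma e_1$. Also reveal the rest of the first row, $g^\top\in\mathbb R^d$. Here $\gamma^2$ is chi-squared with $d$ degrees of freedom, and $g$ is an independent Gaussian vector.

Kernel vectors of $\hat A$ have the form $(-g^\top x/\gamma,\,x)$, with $x$ in the kernel of the remaining submatrix. Writing $C=[c,C_1]$ in the rotated basis, the new $C$ is $C_1-cg^\top/\gamma$. So $\Gamma$ changes by
$$
X=-\frac{c(C_1g)^\top+(C_1g)c^\top}{\gamma}+\Big(\frac{\|g\|^2}{\gamma^2}-1\Big)cc^\top,\qquad\mathbb EX=\frac{2cc^\top}{d-2}.
$$

*Left query.* Rotate the rows so that the query asks for the first row. Its direction $o$ is uniform on the sphere. Rotate the columns so that $o$ becomes the first basis vector, and also reveal the first column. Kernel vectors now have the form $(0,x)$. So
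$$
X=-(Co)(Co)^\top,\qquad\mathbb EX=-\Gamma/(d+1).
$$

In both cases the remaining submatrix is Gaussian, by rotation invariance. If $\|\Gamma-I\|_{\mathrm F}\le1/2$, then $\|C\|^2\le3/2$. Since $d\ge N/2$, both $\|\mathbb EX\|_{\mathrm F}$ and $\mathbb E\|X\|_{\mathrm F}^2$ are then $O(1/N)$. A query therefore increases $\|\Gamma-I\|_{\mathrm F}^2$ by at most $c_0/N$ in expectation, for an absolute constant $c_0$.

Define
$$
\Phi=\|\Gamma-I\|_{\mathrm F}^2+c_0(q-k)/N,
$$
and freeze it once it exceeds $1/4$ or the block is disclosed. This is the required supermartingale.

Finally, the direction of $\ker\hat A$ is uniform. Given the history, $\rho(A)$ is therefore the slope of a centered normal vector with covariance $\Gamma$. The density of its direction $o'$, relative to the uniform density, is $(\sqrt{\det\Gamma}\;o'^\top\Gamma^{-1}o')^{-1}$. For a hidden block, the eigenvalues of $\Gamma$ lie in $[1/2,3/2]$, so this ratio is at most $\sqrt3$. ∎

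**Theorem 1.** There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $F\ge0$, $\Lambda=(F+1)\ln n$ and $1\le T\le n/\Lambda^{83}$. Put
$$
\delta_0=\Lambda^{-13}(\Lambda^{83}T)^{-F}\ \ge\ \Lambda^{-13}n^{-F}.
$$

1. For every deterministic $(F,T)$-method, there is an instance of (1) on which, with exact answers, its output has $\mathrm{err}>\delta_0$.
2. For every randomized $(F,T)$-method, there are an instance and a rule for answering substitutions by pairs $(\hat y,H\hat y)$, with $\|\hat y-y\|\le e^{-\Lambda^2}\|y\|$, such that its output has $\mathrm{err}>\delta_0$ with probability $1-O(1/\ln n)$.

*Proof.* For part 1, answer the substitutions by Lemma 4. For part 2, fix the method's random seed and answer by Lemma 3 with $E=0$. In either case, the sweeps make at most $2\Lambda^{31}T\le q/2$ queries to each block.

By adding idle factorizations at the end, we may assume that there are exactly $F$, named $\Theta_1,\dots,\Theta_F$. For $j<F$, let $\tau_j$ be the moment at which $\Theta_{j+1}$ is named. Immediately after $\tau_j$, disclose the active block of level $j$, which reveals $i_{j+1}$. Then query the rows selected by $\Theta_{j+1}$. In particular, $A_{0,1}$ is known from the first factorization onward, as Lemma 3 requires. Let $\tau_F$ be the moment of output.

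The index $i_j$ is known at $\tau_j$. Let $\mathcal B_j$ be the event that the active block of level $j$ is hidden at that moment. The block of level $0$ receives only sweeps before $\tau_0$, so Markov's inequality gives
$$
\Pr(\mathcal B_0^c)=O(\Lambda^{-2}).
$$

Fix $j<F$. On $\mathcal B_j$, Lemma 5 shows that each value of $i_{j+1}$ has probability at most $2/M$, given the history at $\tau_j$. There are two ways in which $\mathcal B_{j+1}$ can then fail.

*Too many queries.* Call a block of level $j+1$ *crowded* if $\Theta_1,\dots,\Theta_{j+1}$ together select more than $q/2$ of its rows, counted with repetition. The crowded blocks are determined at $\tau_j$, and there are at most $8NF/q=O(\Lambda^3)$ of them. Hence
$$
\Pr(\mathcal B_j,\ \text{block }i_{j+1}\text{ is crowded})=O(\Lambda^3/M)=O(1/\Lambda).
$$
A block of level $j+1$ that is not crowded is still undisclosed at $\tau_{j+1}$.

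*A large value of $\Phi$.* Write $\Phi_i$ for the supermartingale of $A_{j+1,i}$. The disclosure after $\tau_j$ reveals $i_{j+1}$ without changing any $\Phi_i$. Optional stopping gives
$$
\mathbb E[1_{\mathcal B_j}\Phi_{i_{j+1}}(\tau_{j+1})]\le\mathbb E[1_{\mathcal B_j}\Phi_{i_{j+1}}(\tau_j)]\le\frac2M\sum_{i=1}^M\mathbb E\,\Phi_i(\tau_j)=O(\Lambda^{-2}).
$$

By Markov's inequality, the two cases together give $\Pr(\mathcal B_j\setminus\mathcal B_{j+1})=O(1/\Lambda)$. Summing over $j$ yields
$$
\Pr(\mathcal B_F^c)=O(1/\ln n).
$$

The output, and hence its value $\hat\rho_F$, is determined by the history at $\tau_F$. On $\mathcal B_F$, Lemma 5 bounds the conditional probability of $|\hat\rho_F-\rho_F|\le6/\kappa$ by $O(1/\kappa)$. Lemmas 1 and 2 now show that, with probability $1-O(1/\ln n)$, the event $\mathcal G$ occurs and the output has
$$
\mathrm{err}>\Delta/4\ge\delta_0
$$
for the data $(H_0+E,h)$.

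For part 1, fix one such outcome. All answers were exact for $H_0+E$, so the deterministic method produces the same output on that instance.

For part 2, neither the distribution of $H_0$ nor the answering rule depends on the seed. Averaging over the seed gives blocks in $\mathcal G$ for which the claim holds. ∎

## IV. A long-step IPM that attains the exponent

### A. Strictly feasible initial point

As in [1], let $\Omega=[I,-I]$, and let $v,s\in\mathbb R^m$, with $m=2n$, be the multipliers and slacks. They range over the affine set
$$
\mathcal A=\{(z,v,s):\ Hz+h+\Omega v=0,\ \ s=e-\Omega^\top z\}.
$$
If $v,s>0$, then $z$ is feasible and $f(z)-f^*\le v^\top s$. We use a wide neighborhood of the type introduced in [16]:
$$
\mathcal W(\mu)=\{(z,v,s)\in\mathcal A:\ v,s>0,\ \ vs\ge\mu e,\ \ v^\top s\le3m\mu\}.
$$

**Remark 2.** A variant of the cost-free initialization of [1] lies in $\mathcal W(\mu_0)$ for $\mu_0=\|h\|_\infty/4$. Take
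$$
z=0,\qquad s=e,\qquad v=\mu_0e+\mathrm{col}\big(\max(-h,0),\max(h,0)\big).
$$
Indeed, $v^\top s=m\mu_0+\|h\|_1\le3m\mu_0$. Every point of $\mathcal W(\mu)$ has $\mathrm{err}\le\frac32\mu/\mu_0$.

### B. Algorithm description

Fix $(z^0,v^0,s^0)\in\mathcal W(\mu)$, and introduce the scaled variables
$$
x=v\sqrt{\frac{s^0}{\mu v^0}},\qquad y=s\sqrt{\frac{v^0}{\mu s^0}},\qquad p=\frac{x+y}2,\qquad w=\frac{x-y}2.
$$
At the base point, $x=y=\beta:=\sqrt{v^0s^0/\mu}$. Thus $\beta\ge e$ and $\|\beta\|^2\le3m$.

Every $p\in\mathbb R^m$ determines one point of $\mathcal A$, through
$$
\big(H+\Omega\,\mathrm{diag}(v^0/s^0)\,\Omega^\top\big)(z-z^0)=-2\sqrt\mu\;\Omega\big(\sqrt{v^0/s^0}\,(p-\beta)\big). \tag{8}
$$
This is the Newton system of [1] with its scalar target replaced by a vector. Its matrix is $H$ plus a positive diagonal and does not depend on $p$.

It follows that $w=Q(p-\beta)$ for a fixed matrix $Q$, and a product with $Q$ costs one substitution. Moreover,
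$$
\|p-\beta\|^2-\|w\|^2=(z-z^0)^\top H(z-z^0)/\mu\ge0,
$$
so $\|Q\|\le1$. The scaled gap
$$
G(p)=x^\top y=\|p\|^2-\|Q(p-\beta)\|^2
$$
is therefore convex in $p$.

Choose an integer $1\le r\le m$. Let $L=O(\log m)$ be the least positive integer with $2^L>12mL+1$, and put
$$
k=\lceil\sqrt{m/r}\,\rceil,\qquad B=2kL,\qquad t_{\max}=3rB.
$$

The central point at $\mu/r$ satisfies $p=\sqrt{w^2+e/r}$. Iterating this equation is a Peaceman–Rachford iteration [17]. We run it with a separate clock for each coordinate and average the iterates. The description uses a continuous time variable, but $p$ and $w$ are piecewise constant and only their jumps are computed.

---

**Algorithm 1.** One long step from $\mathcal W(\mu)$

1. Factor the matrix in (8). Set $p=0$, and give every coordinate the rank $\ell_i=0$.
2. For $0\le t\le t_{\max}$, keep $w=Q(p-\beta)$ and $u=\sqrt{w^2+e/r}$. Coordinate $i$ runs through consecutive periods of length $2^{-\ell_i}$, starting at $t=0$. Let $b_i$ be the integral of $u_i$ since its current period began.
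   - If $b_i$ reaches $k$, *promote* $i$: increase $\ell_i$ by one, set $p_i=0$, and begin a new period at once.
   - If a period ends with $b_i<k$, set $p_i=2^{\ell_i}b_i$ and begin a new period.
3. Return the point of $\mathcal A$ determined by $\bar p(t_{\max})$, where
$$
\bar p(t)=\frac{B\beta+\int_0^tp}{B+t}.
$$

---

### C. Convergence and worst-case analysis

Put $\Psi=\sum_i(2^{\ell_i}-1)$, evaluated at the current time.

**Lemma 6.** At any time $t$,
$$
\int_0^t(u_i-p_i)\le2k(\ell_i+1),\qquad\int_0^t(\|p\|^2-\|u\|^2)\le-k^2\Psi.
$$
Immediately after a promotion of $i$, the first bound holds with $2k\ell_i$.

*Proof.* Say that coordinate $i$ receives at rate $u_i$ and emits at rate $p_i$. While its rank is fixed, it emits during each period what it received during the preceding one. Only the receipts of the last two periods can remain unemitted, and they total at most $2k$. Summing over the ranks proves the first bound and its refinement.

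Consider a period of rank $\ell$ with receipt $b$. By the Cauchy–Schwarz inequality, $\int u_i^2\ge2^\ell b^2$ over that period. If it ends normally, then $\int p_i^2\le2^\ell b^2$ over the next period. If it ends in a promotion, then $\int u_i^2\ge2^\ell k^2$ and nothing is emitted in the next period. Summing over periods and coordinates proves the second bound. ∎

**Lemma 7.** In Algorithm 1, all ranks stay below $L$, and $\Psi\le12mL/k$. The output lies in $\mathcal W(\mu^+)$, where
$$
\mu^+=\frac{9r\mu}{(3r+1)^2}\le\frac\mu r.
$$

*Proof.* Let $t$ be the first time at which a rank reaches $L$, or $t=t_{\max}$ if there is no such time. Lemma 6 gives $\int_0^t(u-p)\le Be\le B\beta$.

The variables $x=p+w$ and $y=p-w$ are affine in $p$. Their values $\bar x,\bar y$ at $\bar p(t)$ therefore satisfy
$$
(B+t)\bar x\ge\int_0^t(u+w)>0,\qquad(B+t)\bar y\ge\int_0^t(u-w)>0.
$$
Since $(u+w)(u-w)=e/r$, the Cauchy–Schwarz inequality yields
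$$
\bar x\bar y\ge\frac{t^2}{r(B+t)^2}\,e. \tag{9}
$$

Next, $G(p)=\|p\|^2-\|u\|^2+m/r$. Convexity and Lemma 6 give
$$
0<(B+t)\,G(\bar p(t))\le3mB+\frac{mt}r-k^2\Psi\le6mB-k^2\Psi. \tag{10}
$$
Hence $\Psi\le6mB/k^2=12mL/k<2^L-1$. No rank has reached $L$, so $t=t_{\max}$.

At this time, (9) says that $vs\ge\mu^+e$. By (10),
$$
v^\top s\le\frac{6m\mu}{3r+1}\le3m\mu^+,
$$
where the last inequality uses $r\ge1$. ∎

### D. Execution-time certificate

As in [1], we assume exact arithmetic and count a square root as one operation.

**Theorem 2.** Let $F\ge1$ and $1\le r\le2n$ be integers. Start from Remark 2 and apply Algorithm 1 $F$ times. For every instance of (1), the result has $\mathrm{err}\le\frac32r^{-F}$. The computation uses exactly $F$ factorizations, at most $F(24L\sqrt{2nr}+1)$ substitutions, and at most
$$
F\Big(\tfrac13n^3+O\big(n^2\sqrt{nr}\,\log^2(2n)\big)\Big)\ \text{flops}.
$$

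*Proof.* The error bound follows from Remark 2 and Lemma 7. It remains to count the work in one step.

A coordinate of rank zero changes only at integer times or at its first promotion. At each integer time before $t_{\max}$, recompute $w$ by one substitution. At the first promotion of $i$, compute and store $Qe_i$ by one substitution. One final substitution recovers the output.

At most $\Psi$ coordinates are promoted, and $\sqrt{m/r}\le k\le2\sqrt{m/r}$. The number of substitutions is therefore at most
$$
t_{\max}+\Psi+1\le6rkL+12mL/k+1\le24L\sqrt{mr}+1.
$$

The other events are promotions, at most $\Psi$ in number, and period ends of promoted coordinates. The latter number at most
$$
t_{\max}\sum_{\ell_i\ge1}2^{\ell_i}\le2t_{\max}\Psi\le144mrL^2.
$$
Each such event changes one entry of $p$. With the stored column, updating $w$, $u$ and the integrals takes $O(m)$ flops. So does finding the next event, because each $b_i$ is linear between events.

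A substitution takes $O(n^2)$ flops, and a Cholesky factorization takes $n^3/3+O(n^2)$. Since $r\le\sqrt{2nr}$, the stated total follows. ∎

**Corollary 1.** The following statements hold for deterministic methods in the model of Definition 1, as $n\to\infty$.

1. Fix a non-integer $a>0$, and let $F=\lceil a\rceil$. Error $n^{-a}$ can be certified with $F$ factorizations and $O(n^{(1+a/F)/2}\log n)$ substitutions, in $(F/3+o(1))n^3$ flops. It cannot be certified with fewer factorizations and at most $n/(F\ln n)^{83}$ substitutions.
2. Fix $1/2<b<1$, and allow $n^b$ substitutions. Suppose that $\ln(1/\delta)/\ln n\to\infty$ and $\ln(1/\delta)=n^{o(1)}$. The least number $F^*$ of factorizations that certifies error $\delta$ satisfies
$$
\frac{1-o(1)}{b}\cdot\frac{\ln(1/\delta)}{\ln n}\ \le\ F^*\ \le\ \frac{1+o(1)}{2b-1}\cdot\frac{\ln(1/\delta)}{\ln n}.
$$

*Proof.* For part 1, take $r=\lceil(\frac32n^a)^{1/F}\rceil$ in Theorem 2. Theorem 1 with $F-1$ factorizations gives error above $(F\ln n)^{-13}n^{-(F-1)}$, which exceeds $n^{-a}$ for large $n$.

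For part 2, only $F\le\ln(1/\delta)$ matters, and then $\Lambda=n^{o(1)}$. Theorem 1 forces $\ln(1/\delta)\le(b+o(1))F\ln n+o(\ln n)$. Theorem 2 applies with $r=n^{2b-1-o(1)}$. ∎

## V. Example

Consider the guarantee (2) of [1], with $\epsilon$ fixed and $n\to\infty$. Theorem 2 meets it with $F=1$ and $r=\lceil3\sqrt n/\epsilon\rceil$. Table I compares the two certificates.

**Table I.** Certified work for the guarantee (2), with $\epsilon$ fixed

| Method | Factorizations | Substitutions | Flops |
|---|---|---|---|
| Full-Newton IPM [1] | $\Theta(\sqrt n\log n)$ | $\Theta(\sqrt n\log n)$ | $\Theta(n^{7/2}\log n)$ |
| Algorithm 1 | $1$ | $O(n^{3/4}\log n)$ | $\frac13n^3+O(n^{11/4}\log^2n)$ |

To leading order, the Box-QP thus costs the same as solving one linear system by Cholesky's method. By Theorem 1 with $F=0$, that factorization cannot be removed unless the method uses more than $n/(\ln n)^{83}$ products.

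If the tolerance is tightened to $\epsilon=1/n$, the guarantee becomes an error of order $n^{-3/2}$. Two factorizations are then necessary and sufficient, in the sense of Corollary 1.

These comparisons evaluate the proved bounds; no numerical experiment was run. The choice $F=1$ requires $n$ to be of order at least $\epsilon^{-2}$, and we claim no speedup at the dimensions $n\le40$ tested in [1].

## VI. Conclusion

This note has determined the exponent of the accuracy that a fixed number of factorizations can certify for the Box-QPs of input-constrained MPC. For deterministic methods that access the Hessian as in Definition 1, with $n/\mathrm{polylog}(n)$ substitutions, the best error from $F$ factorizations is $n^{-F}$ up to logarithmic factors.

The lower bound concerns this access model and general Hessians. It is not a bound on arbitrary arithmetic algorithms or on a fixed plant. Two questions remain open. With $n^b$ substitutions, $1/2<b<1$, the gain per factorization lies between $n^{2b-1-o(1)}$ and $n^{b+o(1)}$, and we do not know the exact exponent. We also have not proved the lower bound for randomized methods whose solves are exact.
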